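\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\FVP}{\mathsf{F}}
\newcommand{\CIP}{\mathsf{C}}
\newcommand{\KON}{\mathsf{K}}
\newcommand{\POL}{\mathsf{P}}
\newcommand{\ci}{\mathsf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\sepi}{\,|\,}

\title{An elementary approach to score equivalent facets\\
of the family-variable polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the \emph{family-variable polytope}, over which one
optimizes when learning Bayesian network structure by integer linear
programming. Cussens, Haws and Studen\'y proved that its \emph{score
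equivalent} (SE) facets are the facets closed under Markov equivalence, and
that they correspond to the extreme standardized supermodular functions.

We give a short proof of this result. It relies on nothing beyond two textbook
facts about polytopes. In particular, it needs neither Chickering's theorem on
covered arc reversals nor the theory of structural independence models. The
correspondence with the \emph{characteristic-imset polytope} and the
sufficiency of SE faces for SE objectives follow in a few lines.

We also give two counter-examples that can be checked by hand. One refutes the
conjecture of the same authors that every face closed under Markov equivalence
is SE. The other replaces their computer-assisted proof that SE facets do not
suffice for maximizing SE objectives.
\end{abstract}

\section{Introduction}\label{sec.intro}

In score-based learning of \emph{Bayesian network} (BN) structure, one looks
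for an acyclic directed graph that fits the data best. The usual scores become
affine functions once a graph is encoded by its \emph{family-variable} vector
\cite{Cus10,JSGM10} or by its \emph{characteristic imset} \cite{HLS12}.
Learning is then linear optimization over a polytope, and the facets of that
polytope are the natural candidates for cutting planes.

Most scores give equal values to Markov equivalent graphs. Cussens, Haws and
Studen\'y \cite{CHS17} asked which facets of the family-variable polytope have
a normal vector with this property, called \emph{score equivalence} (SE). Their
main result \cite[Theorems 1 and 2]{CHS17} has two parts. First, a facet is SE
iff it is closed under Markov equivalence, and iff it contains all full graphs.
Second, such facets correspond to the extreme rays of the cone of standardized
supermodular functions. They deduced that the generalized cluster inequalities
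define facets, and Studen\'y \cite{Stu15} extended this to inequalities given
by connected matroids. The supermodular inequalities themselves are older: they
occur as valid constraints on imsets in \cite{SV11,SH13}.

The only proof of the main result known to us is the one in \cite{CHS17}. It has
three substantial steps, each of which is replaced here by a single paragraph.
\begin{itemize}
\item To place a full graph on a facet, \cite{CHS17} classifies the facets
through the origin and treats the others by splitting inequalities. We observe
that \emph{every} facet contains a full graph.
\item To describe SE objectives, \cite{CHS17} invokes Chickering's
transformational characterization of Markov equivalence \cite{Chi95} and then
builds a set function by induction. We write the function down directly.
\item To match facets with extreme rays, \cite{CHS17} proves an incomparability
lemma, using the characterization of extremality by sub-maximal structural
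independence models \cite[Lemma 5.6]{Stu05}. We use only the familiar duality
between the facets through a face and the extreme rays of its normal cone, and
we include the argument.
\end{itemize}

The paper is organized in the following way. Definitions are in
\S\,\ref{sec.notation}, and the two facts on polytopes are in
\S\,\ref{sec.facts}. The three steps above are carried out in
\S\,\ref{sec.facets}, \S\,\ref{sec.SE} and \S\,\ref{sec.super}, which together
form the entire proof of the main result. The remaining sections are
supplements: \S\,\ref{sec.imset} passes to characteristic imsets and derives the
third theorem of \cite{CHS17}, and \S\,\ref{sec.counter} contains the two
counter-examples.

\section{Notation and basic concepts}\label{sec.notation}

We keep the notation of \cite{CHS17}. Fix a finite set $N$ with $|N|\geq 2$. A
\emph{graph} always means an acyclic directed graph with node set $N$, and
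$\pa_G(a)$ is the set of nodes $b$ with $b\to a$ in $G$. Every graph has a
\emph{consonant} order, that is, a total order of $N$ in which parents precede
their children. A graph is \emph{full} if all pairs of nodes are adjacent.
Full graphs correspond to total orders: the parents of a node are all its
predecessors.

Graphs $G$ and $H$ are \emph{Markov equivalent}, written $G\sim H$, if their
adjacencies and their immoralities agree. Here an \emph{immorality} is a
configuration $a\to c\leftarrow b$ with $a$ and $b$ distinct and non-adjacent.
Any two full graphs are Markov equivalent.

Let $\Upsilon$ be the set of \emph{families} $(a\sepi B)$ with $a\in N$ and
$\emptyset\neq B\subseteq N\setminus\{a\}$. Such a family \emph{occurs} in $G$
if $\pa_G(a)=B$. The zero-one vector $\eta_G\in\R^{\Upsilon}$ indicates the
families occurring in $G$, and the \emph{family-variable polytope} $\FVP$ is the
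convex hull of these vectors. It contains the origin and all unit vectors, so it
is full-dimensional. We say that a face of $\FVP$ contains $G$, or that an
inequality is tight at $G$, if this holds for $\eta_G$.

An \emph{objective} is a vector $o\in\R^{\Upsilon}$. With the convention
$o(a\sepi\emptyset)=0$, it assigns to $G$ the \emph{value}
\[
\langle o,\eta_G\rangle=\sum_{a\in N}o(a\sepi\pa_G(a)).
\]

\begin{definition}[score equivalence]
An objective is \emph{SE} if Markov equivalent graphs always have equal values.
A face of $\FVP$ is \emph{SE} if it is defined by some valid inequality
$\langle o,\eta\rangle\leq u$ in which $o$ is SE. A face is \emph{closed under
Markov equivalence} if, together with any graph $G$, it contains every
$H\sim G$.
\end{definition}

Finally, let $\Lambda=\{T\subseteq N:|T|\geq 2\}$ and define a linear map
$\eta\mapsto\ci_\eta\in\R^{\Lambda}$ by
\[
\ci_\eta(T)=\sum_{a\in T}\ \sum_{B:\,T\setminus\{a\}\subseteq B\subseteq
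N\setminus\{a\}}\eta(a\sepi B).
\]
The image $\ci_G$ of $\eta_G$ is the \emph{characteristic imset} of $G$
\cite{HLS12,SH13}. Thus $\ci_G(T)$ counts the nodes of $T$ that have all other
nodes of $T$ as parents. By acyclicity it is $0$ or $1$.

\section{Two elementary facts on facets}\label{sec.facts}

Let $\POL$ be a full-dimensional polytope. A \emph{face} is the subset of $\POL$
on which some valid inequality is tight; it is the convex hull of the vertices
it contains. A \emph{facet} is a face of dimension $\dim(\POL)-1$. We use the
following.
\begin{itemize}
\item[(P1)] A valid inequality that is tight on a whole facet is a non-negative
multiple of the inequality defining that facet.
\item[(P2)] A valid inequality that has a non-zero left-hand side and is tight
at some point of $\POL$ is a sum of facet-defining inequalities.
\end{itemize}
The first holds because a facet spans a hyperplane. The second is Farkas' lemma
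applied to the description of $\POL$ by its facets, with the positive
multipliers absorbed into the summands; see \cite[Chapters 7 and 8]{Sch86}.
Note that wherever a sum of valid inequalities is tight in $\POL$, so is each
summand.

\section{Full graphs on facets of the family-variable polytope}
\label{sec.facets}

Call an objective $o$ \emph{increasing} if $o(a\sepi A)\leq o(a\sepi B)$
whenever $A\subseteq B\subseteq N\setminus\{a\}$, the case $A=\emptyset$
included. The relevance of this property to facets is known from
\cite[\S\,4]{CHS17} and \cite[\S\,6.1]{CJKB17}, and the arrow-deletion argument
below is a standard one.

\begin{lemma}\label{lem.incr}
Let $o$ be an objective.
\begin{itemize}
\item[(i)] If every family in $\Upsilon$ occurs in some graph of maximum value,
then $o$ is increasing.
\item[(ii)] If $o$ is increasing, then some full graph has maximum value.
\end{itemize}
\end{lemma}

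\begin{proof}
For (i), take a graph of maximum value in which $(a\sepi B)$ occurs and shrink
the parent set of $a$ to $A\subseteq B$. The result is acyclic, so the change of
value, $o(a\sepi A)-o(a\sepi B)$, is not positive. For (ii), take a graph of
maximum value and pass to the full graph of a consonant order. This only
enlarges parent sets.
\end{proof}

\begin{corollary}\label{cor.full}
Every facet of $\FVP$ contains a full graph.
\end{corollary}

\begin{proof}
If every family occurs in some graph on the facet, apply both parts of
Lemma~\ref{lem.incr} to the objective defining it. Otherwise some inequality
$-\eta(a\sepi B)\leq 0$ is tight on the facet and, by (P1), defines it. The
facet then contains any full graph in which $a$ comes first.
\end{proof}

\section{Characterization of SE objectives}\label{sec.SE}

A real function $m$ on the subsets of $N$ is \emph{standardized} if $m(S)=0$
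whenever $|S|\leq 1$. Its increments form an objective,
\begin{equation}\label{eq.om}
o_m(a\sepi B):=m(\{a\}\cup B)-m(B),
\end{equation}
and this formula respects the convention for $B=\emptyset$. Since $m$ is
recovered by adding up its increments, the linear map $m\mapsto o_m$ is
injective. By telescoping, $o_m$ gives every full graph the value $m(N)$.

The next lemma corresponds to \cite[Lemmas 5 and 6]{CHS17}. Its proof uses the
classical construction of a potential from path-independent sums, and Shapley's
basis of unanimity games \cite{Sha53}. Along the way we reprove the fact from
\cite{HLS12} that $G\sim H$ implies $\ci_G=\ci_H$.

\begin{lemma}\label{lem.SE}
For an objective $o$, the following are equivalent:
\begin{itemize}
\item[(i)] $o$ is SE,
\item[(ii)] all full graphs have the same value,
\item[(iii)] $o=o_m$ for a standardized function $m$.
\end{itemize}
\end{lemma}

\begin{proof}
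(i)$\Rightarrow$(ii) holds because full graphs are Markov equivalent.

(ii)$\Rightarrow$(iii). Given $S\subseteq N$, list its elements as
$a_1,\dots,a_k$ and put
\[
m(S):=\sum_{i=1}^{k}o(a_i\sepi\{a_1,\dots,a_{i-1}\}).
\]
Appending a fixed listing of $N\setminus S$ yields a full graph. Its value is
the above sum plus terms that do not depend on how $S$ was listed. By (ii), the
sum does not depend on the listing either. Clearly $m$ is standardized, and
listing $\{a\}\cup B$ with $a$ last gives $o=o_m$.

(iii)$\Rightarrow$(i). For $T\in\Lambda$, let $m_T(S)$ be $1$ if $T\subseteq S$
and $0$ otherwise. By triangularity these functions form a basis of the
standardized functions, so $m=\sum_T z(T)\,m_T$ for a unique $z\in\R^{\Lambda}$.
The increment $o_{m_T}(a\sepi B)$ is $1$ if $a\in T$ and
$T\setminus\{a\}\subseteq B$, and $0$ otherwise. Hence
\begin{equation}\label{eq.z}
\langle o_m,\eta\rangle=\langle z,\ci_\eta\rangle
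\qquad\text{for all }\eta\in\R^{\Upsilon}.
\end{equation}
By symmetry, it remains to show that $G\sim H$ and $\ci_G(T)=1$ imply
$\ci_H(T)=1$. Let $a\in T$ satisfy $T\setminus\{a\}\subseteq\pa_G(a)$, and let
$b$ be the last node of $T$ in an order consonant with $H$. Suppose that some
$t\in T\setminus\{b\}$ is not a parent of $b$ in $H$. Then $t$ and $b$ are
non-adjacent, so neither equals $a$, and $t\to a\leftarrow b$ is an immorality
in $G$. It is therefore one in $H$, contrary to the choice of $b$.
\end{proof}

\section{Correspondence to extreme supermodular functions}\label{sec.super}

The first part of the main result is now immediate.

\begin{theorem}[{\cite[Theorem 1]{CHS17}}]\label{thm.one}
For a facet $F$ of $\FVP$, the following are equivalent:
\begin{itemize}
\item[(a)] $F$ is closed under Markov equivalence,
\item[(b)] $F$ contains all full graphs,
\item[(c)] $F$ is SE.
\end{itemize}
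\end{theorem}

\begin{proof}
Corollary~\ref{cor.full} gives (a)$\Rightarrow$(b), Lemma~\ref{lem.SE} gives
(b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) holds by definition.
\end{proof}

\begin{definition}[supermodular cone, extreme function]
Let $\KON$ be the cone of standardized functions $m$ that are
\emph{supermodular}:
\[
m(U)+m(V)\leq m(U\cup V)+m(U\cap V)\qquad\text{for all }U,V\subseteq N.
\]
A non-zero $m\in\KON$ is \emph{extreme} if, whenever it is written as a sum of
members of $\KON$, each summand is a non-negative multiple of $m$.
\end{definition}

A standardized $m$ is supermodular iff $o_m$ is increasing, as is well known
\cite{Sha71}. Indeed, for one direction take $U=\{a\}\cup A$ and $V=B$. For the
other, add the elements of $U\setminus V$ one at a time to both $U\cap V$ and
$V$; comparing the increments gives $m(U)-m(U\cap V)\leq m(U\cup V)-m(V)$.

\begin{lemma}[{\cite[Lemma 7]{CHS17}}]\label{lem.cone}
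The inequalities that are valid for $\FVP$ and tight at all full graphs are
exactly the inequalities
\begin{equation}\label{eq.ineq}
\langle o_m,\eta\rangle\leq m(N)\qquad\text{with }m\in\KON.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.SE}, an inequality is tight at all full graphs iff it reads
$\langle o_m,\eta\rangle\leq m(N)$ with $m$ standardized. Such an inequality is
valid iff the full graphs have maximum value. Every family occurs in a full
graph, so by Lemma~\ref{lem.incr} this happens iff $o_m$ is increasing.
\end{proof}

We can now prove the second part of the main result.

\begin{theorem}[{\cite[Theorem 2]{CHS17}}]\label{thm.two}
An inequality $\langle o,\eta\rangle\leq u$ defines a facet of $\FVP$ containing
all full graphs (equivalently, an SE facet) iff $o=o_m$ and $u=m(N)$ for an
extreme $m\in\KON$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.cone}, we have to show that \eqref{eq.ineq} defines a facet
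iff $m$ is extreme. Recall that \eqref{eq.ineq} depends linearly and injectively
on $m$.

Let \eqref{eq.ineq} define a facet, so that $m\neq 0$, and let
$m=m_1+\dots+m_k$ with $m_i\in\KON$. The inequalities of the $m_i$ are valid and
add up to \eqref{eq.ineq}, so each is tight on the facet. By (P1), each $m_i$ is
a non-negative multiple of $m$.

Conversely, let $m$ be extreme. By (P2), \eqref{eq.ineq} is a sum of
facet-defining inequalities, and each of them is tight at all full graphs. By
Lemma~\ref{lem.cone} they come from non-zero functions $m_1,\dots,m_k\in\KON$,
whose sum is $m$. Hence $m$ is a positive multiple of $m_1$, and
\eqref{eq.ineq} defines a facet.
\end{proof}

By (P1), two extreme functions give the same facet iff they are positive
multiples of each other. The SE facets are thus in one-to-one correspondence
with the extreme rays of $\KON$.

\section{On the characteristic-imset polytope and the sufficiency of SE faces}
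\label{sec.imset}

The \emph{characteristic-imset polytope} $\CIP$ is the image of $\FVP$ under
$\eta\mapsto\ci_\eta$. All full graphs are mapped to the all-ones vector, called
the \emph{1-imset}. The following correspondence is from
\cite[Corollaries 5 and 6]{CHS17}.

\begin{corollary}\label{cor.imset}
The map $\eta\mapsto\ci_\eta$ induces a bijection between the SE faces of $\FVP$
and the faces of $\CIP$, which preserves inclusion in both directions. The SE
facets correspond to the facets of $\CIP$ containing the 1-imset.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem.SE}, the assignment $z\mapsto o_m$ in \eqref{eq.z} is a linear
bijection from $\R^{\Lambda}$ onto the SE objectives. By \eqref{eq.z},
$\langle z,\ci\rangle\leq u$ is valid for $\CIP$ iff
$\langle o_m,\eta\rangle\leq u$ is valid for $\FVP$, and the two are tight at
the same graphs. A face of either polytope is determined by its graphs, which
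gives the first claim.

A non-zero $z$ gives a non-zero $o_m$, which is not constant on $\FVP$. So
$\CIP$ is full-dimensional and satisfies (P1) and (P2). Lemma~\ref{lem.cone}
identifies $\KON$ with the valid inequalities for $\CIP$ that are tight at the
1-imset. The proof of Theorem~\ref{thm.two} therefore applies to $\CIP$ as well:
such an inequality defines a facet iff $m$ is extreme.
\end{proof}

Every point of $\FVP$ satisfies the \emph{non-negativity} and \emph{modified
convexity} constraints
\begin{equation}\label{eq.basic}
\eta\geq 0,\qquad
\sum_{B:\,(a\sepi B)\in\Upsilon}\eta(a\sepi B)\leq 1\quad\text{for all }a\in N.
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{CHS17}}]\label{thm.three}
Let $\POL\subseteq\R^{\Upsilon}$ be given by \eqref{eq.basic} and by the
inequalities $\langle z,\ci_\eta\rangle\leq u$ coming from those facets of
$\CIP$ that miss the origin. Then every SE objective has the same maximum on
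$\POL$ as on $\FVP$.
\end{theorem}

\begin{proof}
With \eqref{eq.z} available, we argue as in \cite{CHS17}. A facet of $\CIP$
through the origin gives an inequality $\langle o,\eta\rangle\leq 0$ valid for
$\FVP$. Testing it at the unit vectors shows $o\leq 0$, so it holds on $\POL$.
Thus $\ci_\eta$ satisfies all facet inequalities of $\CIP$ when $\eta\in\POL$.
Since $\FVP\subseteq\POL$, both sets have the image $\CIP$, and an SE objective
depends on $\eta$ only through $\ci_\eta$.
\end{proof}

\section{Two counter-examples}\label{sec.counter}

It was conjectured in \cite[Conjecture 1]{CHS17} that the implication
(a)$\Rightarrow$(c) of Theorem~\ref{thm.one} holds for all faces, and this was
verified there for $|N|=3$. The first example shows that it fails for every
$|N|\geq 4$; we know of no earlier refutation. Below we write $abc$ for
$\{a,b,c\}$, and so on.

\begin{example}[a non-SE face closed under Markov equivalence]
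Take four distinct nodes $a,b,c,d$. Define graphs $G$ and $H$ by listing their
non-empty parent sets:
\[
\pa_G(a)=c,\quad \pa_G(c)=bd;\qquad\qquad \pa_H(c)=ad,\quad \pa_H(b)=ac.
\]
Each is alone in its Markov equivalence class. Indeed, the immorality at $c$
fixes two arrows. The arrow leaving $c$ cannot be reversed, since it would then
form a new immorality with $d\to c$. In $H$, acyclicity then forces $a\to b$.

A graph has no cycle of length two and only one parent set per node. Hence
\[
\eta(a\sepi c)+\eta(c\sepi ad)\leq 1,\qquad
\eta(c\sepi ad)+\eta(c\sepi bd)\leq 1,\qquad
\eta(c\sepi bd)+\eta(b\sepi ac)\leq 1
\]
are valid for $\FVP$. Consider the face on which all three are tight and all
coordinates not appearing in them vanish. Its graphs are exactly $G$ and $H$, so
it is closed under Markov equivalence.

Let $G'$ be $G$ with $b\to a$ added, and let $H'$ be $H$ with $a\to b$ deleted.
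Both are acyclic. Every SE objective has the form $o_m$, and by \eqref{eq.om}
\[
\langle o_m,\eta_{G'}-\eta_G\rangle=m(abc)-m(ac)-m(bc)
=\langle o_m,\eta_H-\eta_{H'}\rangle.
\]
So the values of $G'$ and $H'$ have the same sum as those of $G$ and $H$. If $G$
and $H$ have maximum value, then so do $G'$ and $H'$. The face is therefore
not SE.
\end{example}

In Theorem~\ref{thm.three}, the facets of $\CIP$ cannot be replaced by the SE
facets alone. This was shown for $|N|=5$ in \cite[\S\,12]{CHS17}, by a computer
analysis of a face containing 153 graphs. The second example gives the same
conclusion by hand. It applies the classical odd-cycle inequality to the
immoralities on a cycle, whose relation to stable sets is known
\cite{HJPS22,LRS22}. The use of supermodularity on the pentagon was suggested by
the entropy bound for its guessing number; see \cite{CM11}.

\begin{example}[SE facets are not sufficient]
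Let $N=\{1,\dots,5\}$, with addition modulo $5$. By \eqref{eq.z}, the formula
\[
\langle o^*,\eta\rangle=\sum_{i\in N}
\bigl[\,\ci_\eta(\{i-1,i,i+1\})-3\,\ci_\eta(\{i-1,i+1\})\,\bigr]
\]
defines an SE objective. Its maximum on $\FVP$ is at most $2$. Indeed, a graph
in which some $i-1$ and $i+1$ are adjacent has value at most $5-3$. In any other
graph the value counts the nodes $i$ with $i-1\to i\leftarrow i+1$, and no two
of these are consecutive.

Let $\eta^*$ equal $7/15$ on the five families $(i\sepi\{i-1,i+1\})$ and $0$
elsewhere. It satisfies \eqref{eq.basic}, and
$\langle o^*,\eta^*\rangle=7/3>2$. It remains to check that $\eta^*$ satisfies
\eqref{eq.ineq} for every $m\in\KON$, and hence every SE facet inequality. Put
\[
s=\sum_{i}o_m(i\sepi\{i-1,i+1\}),\qquad
t=\sum_i m(\{i-1,i,i+1\}),\qquad
e=\sum_i m(\{i,i+1\}).
\]
Then $s\leq t$, because $m$ is non-negative on pairs. Apply \eqref{eq.ineq} to
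the five rotations of the graph with families $(1\sepi 25)$, $(3\sepi 24)$,
$(5\sepi 4)$, and add the results. Do the same for the graph with families
$(2\sepi 1)$, $(3\sepi 12)$, $(4\sepi 23)$, $(5\sepi 34)$. This gives
\[
2s+e\leq 5\,m(N)\qquad\text{and}\qquad 3t-2e\leq 5\,m(N).
\]
Therefore $7s\leq 4s+3t\leq 15\,m(N)$, that is,
$\langle o_m,\eta^*\rangle=7s/15\leq m(N)$.
\end{example}

\section{Conclusions}

The description of SE facets found by Cussens, Haws and Studen\'y rests on three
properties of full graphs. Each facet contains one
(Corollary~\ref{cor.full}). An objective is constant on them iff it consists of
the increments of a set function (Lemma~\ref{lem.SE}). They maximize such an
objective iff the function is supermodular (Lemma~\ref{lem.cone}). The rest is
polyhedral duality. The examples in \S\,\ref{sec.counter} mark the limits of
these results: Theorem~\ref{thm.one} does not extend from facets to all faces,
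and Theorem~\ref{thm.three} needs more than the SE facets.

\end{document}
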